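# Two-stage inference for generalized impulse responses with unit roots of any order, explosive roots and long horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We modify the two-stage estimator of generalized impulse responses (GIRs) proposed by Dufour and Wang (2024), and prove that its Wald statistics are asymptotically chi-square, uniformly over models, horizons and linear restrictions. Roots in the closed unit disc are unrestricted. Explosive roots are allowed unless they are exponentially close to one another. The horizon $h$ need only satisfy $\min(h,1/\Delta)=o(T-h)$, where $\Delta$ is the distance of the roots from the unit circle, capped at one. For I(2) data this replaces the earlier requirement, $h^3=o(T)$ or $h^4=o(T)$, by $h=o(T)$, at the same asymptotic variance. The order of integration need not be known, and nothing is assumed about the sample moment matrix. With two near-unit roots, we show that no estimator has the earlier Gaussian limit uniformly. A vanishing deterministic tilt of the instruments restores standard inference.

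**JEL classification:** C12; C32.

## 1. Introduction

Causality in the sense of Granger (1969) asks whether one series helps to predict another. Dufour and Renault (1998) showed that, at horizon $h$, the answer lies in the coefficients of the projection of $y_{t+h}$ on current and past values of $y$. They called these coefficients generalized impulse responses (GIRs). The usual impulse response is only their first block, so a test of multi-horizon non-causality is a joint test across blocks.

Recursive estimates of GIRs can have singular limiting covariance matrices, while least squares projections require autocorrelation-robust standard errors (Dufour, Pelletier and Renault, 2006). Dufour and Wang (2024), hereafter DW, avoid both problems by using VAR residuals as instruments. Their main result, Proposition 5.3, gives a uniform Gaussian limit for the $t$-statistic of a linear combination of GIRs. The table compares it with our main result. Here $\sigma_w^2$ is the asymptotic variance of the combination.

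| | DW, Proposition 5.3 | Proposition 5.1 below |
|---|---|---|
| Persistent roots | real, at most two per variable, with a further restriction | any roots in the closed unit disc, and separated explosive roots |
| Stationary data | $h\le\alpha T$, $\alpha<1$ | $T-h\to\infty$ |
| I(1) data | $h/T\to0$ and $h^2/(T\sigma_w^2)\to0$ | $h/T\to0$ |
| I(2) data | $h^3/T\to0$ and $h^4/(T\sigma_w^2)\to0$ | $h/T\to0$ |
| Higher orders, complex unit roots | not covered | $h/T\to0$ |
| Hypotheses | one linear combination | all systems of linear restrictions, uniformly |
| Non-degeneracy of sample moments | assumed | not assumed |

The paper makes four contributions.

First, we run the first stage and every moment equation over the same dates. The normal equations then remove the persistent part of the regressors exactly, so no order of lag augmentation has to be chosen.

Second, we bound the first-stage error separately in each direction of the score. This gives one horizon condition for stationary, integrated and explosive systems.

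Third, we identify an obstacle specific to GIRs. Their covariance matrix can be so ill-conditioned that no estimator has the limiting distribution found by DW uniformly. We overcome it by slightly reweighting the instruments. No reweighting is needed on the parameter spaces of DW.

Fourth, we also cover martingale difference innovations that are not mean-independent. They require a kernel correction whose bandwidth may grow arbitrarily slowly, whatever the horizon.

*Relevant literature.* The instruments and the reordered score are due to DW, who build on the lag augmentation of Toda and Yamamoto (1995). For ordinary impulse responses, Montiel Olea and Plagborg-Møller (2021) prove uniform validity with one real persistent root per variable. We use their reverse-time martingale and their way of bounding squared scores. Xu (2026) allows infinite lag order and martingale difference shocks, and we use his rearrangement of the score as a forward martingale. Guo, Wang and Xu (2026) obtain more efficient estimates of ordinary impulse responses on the parameter space of Montiel Olea and Plagborg-Møller. Holberg and Ditlevsen (2023) study uniform inference in systems that are at most I(1). Magdalinos and Petrova (2025) allow a single root anywhere on the real line.

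Our tilt is a deterministic relative of the randomized Wald test of Lütkepohl and Burda (1997). The analysis of the regressors adapts the block small-ball method of Simchowitz et al. (2018). It also uses the classical representation of explosive processes (Anderson, 1959; Lai and Wei, 1983). The failure of least squares under common explosive roots is studied by Phillips and Magdalinos (2013).

*Outline.* Section 2 describes the model, Section 3 the estimator and Section 4 its score. Section 5 states the main result and examines its conditions. Section 6 compares efficiency with DW, and Section 7 concludes. Auxiliary lemmas and all proofs are in the appendices.

## 2. Framework

### 2.1. Model and parameter space

As in DW, we observe the $K$-dimensional process

$$y_t=\Phi_1y_{t-1}+\dots+\Phi_py_{t-p}+u_t,\qquad t=1,\dots,T,$$

where $y_t=0$ for $t\le0$ and $u_t$ is white noise with covariance $\Sigma_u$. Both $K$ and $p$ are fixed.

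Put $d=pK$, $x_t=(y_t',\dots,y_{t-p+1}')'$ and $J=(I_K,0)'$. Then $x_t=Ax_{t-1}+Ju_t$, where $A$ is the companion matrix. Its eigenvalues $\lambda_1,\dots,\lambda_d$, listed with multiplicity, are called the roots.

Let $\psi_l'$ be the first row of $J'A^lJ$. The GIR vector $\beta_h'$ is the first row of $A^h$, and

$$y_{1,t+h}=\beta_h'x_t+e_{t,h},\qquad e_{t,h}=\sum_{l=0}^{h-1}\psi_l'u_{t+h-l}.$$

The effective sample size is $n=T-h-p+1$.

**Definition 2.1 (VAR parameter space).** Fix $\theta\in(0,1)$ and $c_1\ge1$, and let $\mathcal E=\{i:|\lambda_i|^n>c_1\}$. The space $\mathcal B_n(\theta,c_1)$ consists of all $\Phi=(\Phi_1,\dots,\Phi_p)$ such that

$$\prod_{j\in\mathcal E,\ j\ne i}\frac{|\lambda_i-\lambda_j|}{|\bar\lambda_i\lambda_j-1|}\ \ge\ |\lambda_i|^{-\theta n}\qquad\text{for every }i\in\mathcal E. \tag{2.1}$$

An empty product equals one. Hence the space contains every VAR with at most one root outside the closed unit disc, whatever its Jordan structure and however large its coefficients. For large $n$ it also contains any fixed VAR whose explosive roots are simple.

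The horizon enters our conditions through the *effective memory*

$$H=\min\{h,1/\Delta\},\qquad \Delta=\min\Big\{1,\ \min_i\big||\lambda_i|-1\big|\Big\}.$$

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. For a sequence $g$ we write $|g|_1=\sum_j\|g_j\|$ and $|g|_2^2=\sum_j\|g_j\|^2$, and we identify a polynomial with its coefficient sequence. A prime denotes the transpose and a star the conjugate transpose. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.2. The parameter spaces of DW

For $\delta\in\{0,1,2\}$, DW assume that the lag polynomial factors as

$$\Phi(L)=B(L)\,\mathrm{diag}_m\big[(1-\rho_{m,1}L)(1-\rho_{m,2}L)\big]\,\Pi. \tag{2.2}$$

Here $\rho_{m,i}\in[-1,1]$, and $\rho_{m,i}=0$ for $i>\delta$. If $\delta=2$, they require $|\rho_{m,2}|=1$ whenever $|\rho_{m,1}|\ge1-\epsilon/2$, for a fixed $\epsilon>0$.

The polynomial $B(L)$ is uniformly stable: its coefficients are bounded, and those of $B(L)^{-1}$ decay at a uniform geometric rate. We take $\Pi$ and $\Pi^{-1}$ to be bounded, as their proofs do. All these models belong to $\mathcal B_n(\theta,c_1)$.

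## 3. Identification and estimation

### 3.1. Moment-based identification

We date the moment conditions of DW by the instrument:

$$\mathbb E\big[u_t(y_{1,t+i+h}-\beta_h'x_{t+i})\big]=0,\qquad i=0,\dots,p-1.$$

Iterating the VAR gives

$$x_{t+i}=A^{i+1}x_{t-1}+\sum_{l=0}^iA^lJu_{t+i-l}. \tag{3.1}$$

Stacking $\mathbb E[u_tx_{t+i}']$ over $i$ therefore yields

$$\Sigma_{zx}=(I_p\otimes\Sigma_u)\overline\Psi',\qquad \overline\Psi=[J,AJ,\dots,A^{p-1}J].$$

The matrix $\overline\Psi$ is triangular with unit diagonal, so $\beta_h$ is identified.

### 3.2. Aligned two-stage estimates

All data matrices have rows $t=1,\dots,n$, as follows.

| Matrix | $Y$ | $X$ | $X_i$ | $Y_i$ | $E_i$ | $U_i$ |
|---|---|---|---|---|---|---|
| Row $t$ | $y_t'$ | $x_{t-1}'$ | $x_{t+i}'$ | $y_{1,t+i+h}$ | $e_{t+i,h}$ | $u_{t+i}'$ |

Write $U=U_0$. Let $P$ be the orthogonal projector on the columns of $X$, and let $P^\perp=I-P$. The first-stage residuals are $\hat U=P^\perp Y=P^\perp U$, with rows $\hat u_t'$.

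For a deterministic *tilt* $\kappa\in[0,1]$, define

$$D_i=\mathrm{diag}_t\big[\mathbf 1\{t\equiv i\bmod p\}-1/p\big],\qquad W_i=I+\kappa D_i,\qquad \hat Z_i=P^\perp W_i\hat U.$$

Let $a_{t,i}$ be the $t$-th diagonal entry of $W_i$. The estimator $\hat\beta_h$ solves

$$\hat Z_i'(Y_i-X_i\hat\beta_h)=0,\qquad i=0,\dots,p-1. \tag{3.2}$$

Let $\hat\Sigma_{zx}$ stack the blocks $n^{-1}\hat Z_i'X_i$. Statistics may be defined arbitrarily when a matrix to be inverted is singular. That event will have vanishing probability.

When $\kappa=0$, the instrument is $\hat U$ itself. The estimator then differs from the non-augmented estimator of DW only in its ranges of summation. The purpose of the change is that $\hat Z_i'X=0$ holds exactly, which eliminates the first term of (3.1).

## 4. Regression score function and statistical inference

### 4.1. The score and its variance

**Assumption 4.1 (Moments).** The process $u_t$ is strictly stationary. With $\mathcal F_t=\sigma(u_s:s\le t)$ and a fixed $c_0\in(0,1)$,

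$$\mathbb E[u_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[u_tu_t'\mid\mathcal F_{t-1}]\ge c_0I,\qquad \mathbb E\|u_t\|^8\le1/c_0.$$

**Assumption 4.2 (Dependence).** One of the following holds.

- **(A)** $\mathbb E[u_t\mid u_s,\,s\ne t]=0$, and $u_t\otimes u_t$ has summable cumulants up to order four.
- **(B)** $u_t$ has summable cumulants up to order eight.

"Summable" means bounded in absolute value by fixed summable functions of the lags. Case (A) is the setting of DW, with stationarity made explicit.

The score is $s_t=(a_{t,i}\,e_{t+i,h})_{i=0}^{p-1}\otimes u_t$. Define

$$\Omega_s=\mathrm{Var}\Big(n^{-1/2}\sum_{t=1}^ns_t\Big),\qquad \Omega_\beta=\Sigma_{zx}^{-1}\Omega_s\Sigma_{zx}'^{-1}.$$

In case (A) with $\kappa=0$, $s_t$ is the reordered score of DW and $\Omega_\beta$ is exactly their covariance matrix.

Form $\hat s_t$ by replacing $u_t$ with $\hat u_t$, and $e_{t+i,h}$ with entry $t$ of $\hat E_i=P^\perp(Y_i-X_i\hat\beta_h)$. Set

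$$\hat\Omega_s=\frac1n\sum_{t,t'=1}^n\Big(1-\frac{|t-t'|}b\Big)_+\hat s_t\hat s_{t'}',\qquad \hat\Omega_\beta=\hat\Sigma_{zx}^{-1}\hat\Omega_s\hat\Sigma_{zx}'^{-1}. \tag{4.1}$$

In case (A) we take $b=1$, so there is no correction for serial correlation. In case (B) we take integers $b=b_T\to\infty$.

To describe the scale of the score, let $\bar\psi_l=\psi_l$ for $0\le l<h$ and $\bar\psi_l=0$ otherwise. Define

$$\Gamma=\Big[\sum_{l\in\mathbb Z}\bar\psi_{l+i}'\bar\psi_{l+j}\Big]_{i,j=0}^{p-1},\qquad \gamma=|\bar\psi|_2^2,\qquad \Upsilon=(\Gamma+\kappa^2\gamma I_p)^{1/2}\otimes I_K.$$

The matrix $\Gamma$ is positive definite, because shifts of a nonzero finite sequence are linearly independent. Its conditioning, without and with the tilt, is measured by

$$\tau=\gamma/\lambda_{\min}(\Gamma),\qquad \tau_\kappa=\min\{\tau,\kappa^{-2}\}.$$

**Lemma 4.1 (Scale of the score).** Under Assumption 4.1, if $n\ge p$, then $c\Upsilon^2\le\Omega_s\le C\Upsilon^2$.

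### 4.2. Asymptotic normality

Fix case (A) or (B) and a sequence $\varepsilon_T\to0$. Let $\Theta_T$ be the set of coefficients, innovation laws, horizons and tilts that satisfy Assumptions 4.1 and 4.2 together with

$$\Phi\in\mathcal B_n(\theta,c_1),\qquad b^2H+b\,\tau_\kappa\le\varepsilon_Tn. \tag{4.2}$$

Since $H\ge1$, this forces $n\to\infty$. A limit holds *uniformly* if it holds along every sequence of points of $\Theta_T$.

Let $S=\sum_{t=1}^ns_t$, and let $\hat S$ stack the vectors $\hat Z_i'E_i$.

**Lemma 4.2 (Asymptotic equivalence).** Uniformly, $\Upsilon^{-1}(\hat S-S)=O_p(\sqrt H)$.

**Proposition 4.3 (Asymptotic normality).** Let $\tilde\Omega_s$ be the first matrix in (4.1), computed from $s_t$ instead of $\hat s_t$. Uniformly,

$$(n\Omega_s)^{-1/2}S\xrightarrow{d}N(0,I_d),\qquad \Upsilon^{-1}(\tilde\Omega_s-\Omega_s)\Upsilon^{-1}\xrightarrow{p}0.$$

## 5. Asymptotic results

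### 5.1. Uniform inference on two-stage estimates

For an $r\times d$ matrix $R$ of rank $r$, let

$$\mathcal W(R)=n(\hat\beta_h-\beta_h)'R'(R\hat\Omega_\beta R')^{-1}R(\hat\beta_h-\beta_h).$$

**Proposition 5.1 (Main result).** Uniformly over $\Theta_T$:

1. $\sqrt n\,\Omega_\beta^{-1/2}(\hat\beta_h-\beta_h)\xrightarrow{d}N(0,I_d)$;
2. $\Omega_\beta^{-1/2}\hat\Omega_\beta\Omega_\beta^{-1/2}\xrightarrow{p}I_d$.

Consequently, for $1\le r\le d$ and $Z\sim N(0,1)$,

$$\sup_{\Theta_T}\ \sup_{R,\,x}\ \big|\mathbb P(\mathcal W(R)\le x)-\mathbb P(\chi_r^2\le x)\big|\to0,$$

$$\sup_{\Theta_T}\ \sup_{w\ne0,\,x}\ \left|\mathbb P\left(\frac{\sqrt n\,w'(\hat\beta_h-\beta_h)}{(w'\hat\Omega_\beta w)^{1/2}}\le x\right)-\mathbb P(Z\le x)\right|\to0.$$

Remarks:

1. Choosing $\kappa^2=(\log n)/n$ gives $\tau_\kappa/n\le1/\log n$ for every model. In case (A), the only remaining requirement on $\mathcal B_n(\theta,c_1)$ is then $H=o(n)$. It holds whenever $h=o(T)$. It also holds at any horizon for which $(T-h)\Delta\to\infty$. Thus $h$ may be proportional to $T$ with mildly integrated or explosive roots.
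2. Non-causality at horizon $h$ sets $p$ entries of $\beta_h$ to zero. The corresponding Wald test has asymptotically exact rejection probability, uniformly under the null.
3. With $\kappa=0$ and $b=1$, the first $K$ entries of $\hat\beta_h$ and their covariance estimate depend only on equation $i=0$. They are the lag-augmented local projection and its Eicker–White covariance, computed on dates $1,\dots,n$. Applied to that equation alone, the proof has $\Gamma=\gamma$ and $\tau=1$. Conditioning matters only for the lagged GIRs.

### 5.2. Sharpness of the conditions

**Proposition 5.2.** Consider i.i.d. Gaussian innovations with $\frac14I\le\Sigma_u\le I$, and fix $\eta>0$.

1. Let $K=p=1$. No estimator of $\Omega_\beta$ satisfies conclusion 2 of Proposition 5.1 uniformly over $\{|\Phi_1|\le1,\ H\le\eta n\}$.
2. Let $K=1$, $p=3$, $h=\lfloor T^{1/2}\rfloor$ and $\kappa=0$. No estimator of $\beta_h$ satisfies conclusion 1 uniformly over the stationary models with $\tau\le\eta n$.
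3. Let $K=2$ and $p=h=1$. If $\theta=1$ in (2.1), no estimator of $\beta_h$ is uniformly consistent.

Part 2 shows that the limiting distribution of DW cannot be extended to all stationary VARs, even when $h=o(T)$. Some change in the variance, such as the one the tilt produces, is unavoidable. The example has two near-unit roots, a case that (2.2) excludes.

Parts 1 and 3 only locate the boundaries of our conditions. Part 1 does not rule out valid procedures of another kind, such as that of Mikusheva (2012).

## 6. Efficiency comparisons

Let $\Omega_\beta^0$ denote $\Omega_\beta$ at $\kappa=0$.

**Proposition 6.1.** Let Assumption 4.1 hold and $n\ge p$.

1. For every $w\ne0$, $\big|(w'\Omega_\beta w/w'\Omega_\beta^0w)^{1/2}-1\big|\le C\kappa\sqrt\tau$.
2. On the spaces (2.2), $\tau\le C$ if $\delta=0$, and $\tau\le Ch$ if $\delta\in\{1,2\}$.

The tilt is therefore asymptotically costless when $\kappa^2\tau\to0$. Since $H$ is bounded when $\delta=0$, and $H\le h$ always, Propositions 5.1 and 6.1 give the following.

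**Corollary 6.2.** In case (A), take $\kappa=0$. On the parameter spaces of DW, all conclusions of Proposition 5.1 hold with exactly their covariance matrix. It suffices that $T-h\to\infty$ for $\delta=0$, and that $h/T\to0$ for $\delta\in\{1,2\}$.

## 7. Conclusion

A single two-stage procedure gives standard Wald inference on GIRs for stationary, integrated, seasonal and separated explosive systems. The admissible horizons depend on the distance of the roots from the unit circle, and the order of integration plays no role.

The results concern the estimator (3.2), and we do not claim them for the original lag-augmented estimator of DW. As in their theory, the lag order is fixed, the initial values are zero, and there are no deterministic terms.

## A. Appendix: Lemmas

Assumption 4.1 is in force. Coefficients of linear and bilinear forms in the innovations are deterministic, and only finitely many are nonzero.

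**Lemma A.1 (Moment bounds).** For real or complex coefficients,

$$\Big\|\sum_sB_su_s\Big\|_{L^8}^2\le C\sum_s\|B_s\|^2,\qquad \mathbb E\Big|\sum_{s\ne t}u_s'B_{st}u_t\Big|^2\le C\sum_{s\ne t}\|B_{st}\|^2.$$

For real coefficients, $\mathbb E\big(\sum_{s<t}u_s'B_{st}u_t\big)^2\ge c_0^2\sum_{s<t}\|B_{st}\|^2$.

**Lemma A.2 (Linear recurrences).** Let a matrix sequence $(g_l)_{l\ge0}$ satisfy a scalar linear recurrence with characteristic roots $\lambda_1,\dots,\lambda_k$, where $k\le d$. Suppose $\big||\lambda_i|-1\big|\ge\Delta_0$ for all $i$, with $\Delta_0\in(0,1]$. Then, for every $N$,

$$\Big(\sum_{l\le N}\|g_l\|\Big)^2\le\frac C{\Delta_0}\sum_{l\le N}\|g_l\|^2,$$

where $C$ depends only on the dimensions.

**Lemma A.3 (Repeated small-ball bound).** Let $\mathcal G_0\subset\dots\subset\mathcal G_k$ be $\sigma$-fields. Let $\alpha_l$ and $\xi_l$ be real or complex random vectors, measurable with respect to $\mathcal G_{l-1}$ and $\mathcal G_l$ respectively. Suppose

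$$\mathbb E[\xi_l\mid\mathcal G_{l-1}]=0,\qquad \mathbb E[\|\xi_l\|^2\mid\mathcal G_{l-1}]\ge1,\qquad \mathbb E\|\xi_l\|^4\le C_1.$$

Then, with probability at least $1-Ck^{-1/4}$, at least $k^{3/4}/2$ indices satisfy $\|\alpha_l+\xi_l\|^2\ge1/2$. The constant $C$ depends only on $C_1$.

**Lemma A.4 (First-stage projection).** Consider any sequence of models with $n\to\infty$ and $\Phi\in\mathcal B_n(\theta,c_1)$.

1. If the matrix $\xi$ has rows $c_t\big(\sum_{j\ge0}g_ju_{t+j}\big)'$, with deterministic $|c_t|\le2$, then $\|P\xi\|=O_p(|g|_1)$.
2. For any real random variables $\xi_t$, $\sum_tP_{tt}\xi_t^2=O_p(\max_t\|\xi_t\|_{L^4}^2)$.

**Lemma A.5 (Products of linear forms).** In case (B), let $\xi_t=\prod_{l=1}^4\sum_sf_{t,s}^{(l)\prime}u_s$. Suppose $\|f_{t,s}^{(l)}\|\le\mu_{s-t}^{(l)}$, with $|\mu^{(l)}|_2\le C$ and $|\mu^{(l)}|_1\le C\sqrt H$. Then

$$\sum_{t'}|\mathrm{Cov}(\xi_t,\xi_{t'})|\le C\sqrt H\sum_{l=1}^4|f_t^{(l)}|_1\prod_{l'\ne l}|f_t^{(l')}|_2.$$

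## B. Appendix: Proofs

### B.1. Lemma 4.1 (Scale of the score)

Partition $v\in\mathbb R^d$ into blocks $v_0,\dots,v_{p-1}\in\mathbb R^K$. Define

$$M_j=\sum_iv_i\bar\psi_{h+i-j}',\qquad M_{t,j}=\sum_ia_{t,i}v_i\bar\psi_{h+i-j}'.$$

Both vanish unless $1\le j\le h+p-1$. We have $|M|_2^2=v'(\Gamma\otimes I)v$ and

$$v's_t=u_t'F_t,\qquad F_t=\sum_ia_{t,i}v_ie_{t+i,h}=\sum_{j\ge1}M_{t,j}u_{t+j}.$$

For $t\equiv i\bmod p$,

$$M_{t,j}=(1-\kappa/p)M_j+\kappa v_i\bar\psi_{h+i-j}'. \tag{B.1}$$

Hence $|M_t|_2^2\le2\|\Upsilon v\|^2$.

Conversely, averaging (B.1) over one period gives $M_j$, so $|M|_2\le\max_t|M_t|_2$. Then (B.1) gives $\kappa\sqrt\gamma\|v_i\|\le2\max_t|M_t|_2$. Therefore

$$\|\Upsilon v\|^2\le(1+4p)\max_t|M_t|_2^2.$$

By Lemma A.1, $v'\Omega_sv$ lies between two constant multiples of $n^{-1}\sum_t|M_t|_2^2$. Each residue class occurs at least $\lfloor n/p\rfloor$ times, which proves the lemma. ∎

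We record a further bound:

$$|M|_1^2\le CH|M|_2^2. \tag{B.2}$$

With $h$ in place of $H$, this is the Cauchy–Schwarz inequality. For $0\le l\le h-p$ we have $M_{h-l}=\sum_iv_i\psi_{l+i}'$. By the Cayley–Hamilton theorem, the right side satisfies the recurrence whose roots are those of $A$. Lemma A.2 covers these terms when $\Delta>0$, and there are fewer than $2p$ others. This gives the bound with $1/\Delta$ in place of $H$, and proves (B.2).

Since (B.2) holds for every $v$, it also applies to $M_t$ and to $\bar\psi$. Put $\mu_j=\max_t\|M_{t,j}\|$, a maximum over $p$ values. If $\|\Upsilon v\|=1$, then

$$|\mu|_2\le C,\qquad |\mu|_1+|M|_1+\kappa\|v\||\bar\psi|_1\le C\sqrt H,\qquad \gamma\|v\|^2\le\tau_\kappa. \tag{B.3}$$

In Sections B.2–B.4 we work along a sequence in $\Theta_T$, and $v$ is any deterministic sequence with $\|\Upsilon v\|=1$.

### B.2. Lemma 4.2 (Asymptotic equivalence)

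Expanding $U'P^\perp W_iP^\perp E_i$ gives

$$v'(\hat S-S)=-\mathrm{tr}\Big(U'P\sum_iE_iv_i'\Big)-\kappa\sum_iv_i'U'(PD_i+D_iP-PD_iP)E_i.$$

Row $t$ of $\sum_iE_iv_i'$ is $(\sum_jM_ju_{t+j})'$. Lemma A.4(1) and (B.3) give $\|PU\|+\|PD_iU\|=O_p(1)$ and

$$\Big\|P\sum_iE_iv_i'\Big\|+\kappa\|v\|\big(\|PE_i\|+\|PD_iE_i\|\big)=O_p(\sqrt H). \tag{B.4}$$

Thus $v'(\hat S-S)=O_p(\sqrt H)$. Take $v$ to be each column of $\Upsilon^{-1}$ in turn. ∎

### B.3. Proposition 4.3 (Asymptotic normality)

Put $\zeta_t=v's_t$ and $\sigma^2=v'\Omega_sv\in[c,C]$. By the Cramér–Wold device and polarization, it suffices to prove

$$\sum_t\zeta_t/(\sigma\sqrt n)\xrightarrow{d}N(0,1),\qquad v'\tilde\Omega_sv-\sigma^2\xrightarrow{p}0.$$

We use the following martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2). If a martingale difference array $m_t$ satisfies $\sum m_t^2\xrightarrow{p}1$ and $\sum\mathbb Em_t^4\to0$, then $\sum m_t\xrightarrow{d}N(0,1)$.

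**Case (A).** The $\zeta_t$ are martingale differences in reverse time, and $\mathbb E\zeta_t^4\le C$ by Lemma A.1. Both claims therefore follow from

$$\mathrm{Var}\Big(\sum_t\zeta_t^2\Big)\le CnH. \tag{B.5}$$

Write $\zeta_t=\sum_j\xi_{t,j}$, where $\xi_{t,j}=u_t'M_{t,j}u_{t+j}$.

Each $\xi_{t,j}^2$ is a linear combination of products of an entry of $u_t\otimes u_t$ and an entry of $u_{t+j}\otimes u_{t+j}$. The coefficients are at most $\mu_j^2$ in absolute value. Expand the covariance of two such products, dated $t$ and $t'$, into cumulants. Every term contains a cumulant linking the two dates, which is summable over $t'$ uniformly in $j$. The other factors are bounded. Hence $\mathrm{Var}(\sum_t\xi_{t,j}^2)\le Cn\mu_j^4$, and Minkowski's inequality gives $\mathrm{Var}(\sum_{t,j}\xi_{t,j}^2)\le Cn$.

For the cross terms, take $j<k$, $j'<k'$ and $t\le t'$. By mean independence, $\mathbb E[\xi_{t,j}\xi_{t,k}\xi_{t',j'}\xi_{t',k'}]$ vanishes if any date occurs only once. The dates $t'+j'$ and $t'+k'$ exceed both $t$ and $t'$. A nonzero expectation therefore requires $t+j=t'+j'$ and $t+k=t'+k'$. It follows that

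$$\mathbb E\Big(\sum_t\sum_{j<k}\xi_{t,j}\xi_{t,k}\Big)^2\le C\sum_{t,t'}\Big(\sum_s\mu_{s-t}\mu_{s-t'}\Big)^2\le Cn|\mu|_2^2|\mu|_1^2\le CnH.$$

This proves (B.5).

**Case (B).** Write $\sum_t\zeta_t=\sum_sw_s'u_s$, where $w_s=\sum_{t=1}^nM_{t,s-t}'u_t$ is $\mathcal F_{s-1}$-measurable. Put

$$\nu_s=\sum_{t=1}^n\mu_{s-t},\qquad \tilde\nu_s^2=\sum_{t=1}^n\mu_{s-t}^2.$$

Then $\tilde\nu_s\le\min(\nu_s,C)$, $\sum_s\tilde\nu_s^2\le Cn$ and $\sum_s\nu_s\le Cn\sqrt H$.

Lemma A.1 gives $\sum_s\mathbb E(w_s'u_s)^4\le Cn$. Each $(w_s'u_s)^2$ is a sum of $K^2$ products of four linear forms, so Lemma A.5 gives

$$\mathrm{Var}\Big(\sum_s(w_s'u_s)^2\Big)\le C\sqrt H\sum_s\nu_s\le CnH.$$

The central limit theorem follows.

Lemma A.5 also gives $\mathrm{Var}(\sum_t\zeta_t\zeta_{t+k})\le CnH$ for every $k$. Thus $v'\tilde\Omega_sv$ has standard deviation at most $Cb\sqrt{H/n}\to0$.

For $k\ge1$, every fourth moment in $\mathbb E\zeta_t\zeta_{t+k}$ contains $u_t$ and three later innovations. It equals the corresponding cumulant, because $u_t$ is white noise. Hence $|\mathbb E\zeta_t\zeta_{t+k}|\le\alpha_k$ for a fixed summable sequence $\alpha_k$. The bias is at most $2\sum_k\min(1,k/b)\alpha_k\to0$. ∎

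### B.4. Proposition 5.1 (Uniform convergence)

**Step 1: the estimator.** By (3.1) and $\hat Z_i'X=0$, we have $\hat\Sigma_{zx}=\hat C\,\overline\Psi'$. Block $(i,l)$ of $\hat C$ is $n^{-1}\hat Z_i'U_{i-l}$ for $l\le i$, and zero otherwise.

Lemma A.4(1) gives $\hat Z_i'U_j=U'W_iU_j+O_p(1)$. Moreover,

$$n^{-1}U'W_iU_j=\Sigma_u\mathbf 1\{j=0\}+O_p(n^{-1/2}).$$

For $j\ge1$ this follows from Lemma A.1. For $j=0$, use $\sum_ta_{t,i}=n+O(1)$ and the summable autocovariances of $u_t\otimes u_t$.

Let $\bar C=I_p\otimes\Sigma_u$. The matrix $\Upsilon$ commutes with $\bar C$, and its squared condition number is at most $(p+1)\tau_\kappa$. Therefore

$$\Upsilon^{-1}\hat C\Upsilon=\bar C+O_p\big(\sqrt{\tau_\kappa/n}\big)=\bar C+o_p(1). \tag{B.6}$$

Put $\vartheta=\overline\Psi'(\hat\beta_h-\beta_h)=\hat C^{-1}\hat S/n$. By (B.6) and Lemmas 4.1 and 4.2,

$$\sqrt n\,\Upsilon^{-1}\vartheta=\bar C^{-1}\Upsilon^{-1}S/\sqrt n+o_p(1). \tag{B.7}$$

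In particular, $\|\vartheta\|=O_p(\sqrt{\gamma/n})$.

**Step 2: the estimated score.** By (3.1),

$$\hat E_i=P^\perp E_i-\sum_{l\le i}P^\perp U_{i-l}\vartheta_l,$$

where $\vartheta_l$ is block $l$ of $\vartheta$. Write $v'\hat s_t=\hat u_t'\hat F_t$, with $\hat F_t=\sum_ia_{t,i}v_i\hat E_{i,t}$. Then $(\hat F_t-F_t)'$ is row $t$ of

$$-P\sum_iE_iv_i'-\kappa\sum_iD_iPE_iv_i'-\sum_i\sum_{l\le i}W_iP^\perp U_{i-l}\vartheta_lv_i'.$$

Row $t$ of any matrix $P\xi$ has norm at most $P_{tt}^{1/2}\|P\xi\|$. Together with (B.3) and (B.4), this gives

$$\|\hat F_t-F_t\|\le O_p(\sqrt H)P_{tt}^{1/2}+O_p\big(\sqrt{\tau_\kappa/n}\big)\Big(1+\sum_{j<p}\|u_{t+j}\|\Big).$$

Similarly, $\|\hat u_t-u_t\|\le O_p(1)P_{tt}^{1/2}$. The $O_p$ factors do not depend on $t$. Now

$$|v'(\hat s_t-s_t)|\le\big(\|u_t\|+O_p(1)\big)\|\hat F_t-F_t\|+\|\hat u_t-u_t\|\,\|F_t\|,$$

and $\|F_t\|_{L^4}\le C$. Lemma A.4(2) therefore yields

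$$\sum_t\big(v'(\hat s_t-s_t)\big)^2=O_p(H+\tau_\kappa).$$

The weight matrix in (4.1) is positive semidefinite, with operator norm at most $b$. By the triangle inequality for the seminorm it defines, and by (4.2),

$$\big|(v'\hat\Omega_sv)^{1/2}-(v'\tilde\Omega_sv)^{1/2}\big|^2=O_p\big(b(H+\tau_\kappa)/n\big)=o_p(1).$$

Proposition 4.3 then gives

$$\Upsilon^{-1}(\hat\Omega_s-\Omega_s)\Upsilon^{-1}=o_p(1). \tag{B.8}$$

**Step 3: conclusion.** Let $\mathcal L=\Upsilon^{-1}\overline\Psi'$ and

$$V=\mathcal L\Omega_\beta\mathcal L'=\bar C^{-1}\Upsilon^{-1}\Omega_s\Upsilon^{-1}\bar C^{-1}.$$

Lemma 4.1 gives $cI\le V\le CI$. By (B.7) and Proposition 4.3, $\sqrt n\,V^{-1/2}\mathcal L(\hat\beta_h-\beta_h)\xrightarrow{d}N(0,I)$. By (B.6) and (B.8), $\mathcal L\hat\Omega_\beta\mathcal L'=V+o_p(1)$. The matrix $V^{-1/2}\mathcal L\Omega_\beta^{1/2}$ is deterministic and orthogonal, so conclusions 1 and 2 follow.

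The statistic $\mathcal W(R)$ is unchanged when $R$ is multiplied on the left by a nonsingular matrix. We may thus assume that $R\Omega_\beta^{1/2}$ has orthonormal rows. Conclusions 1 and 2 then give the chi-square limit along every sequence of matrices $R$. The same argument applies to the $t$-statistic. Both limit laws are continuous, so the convergence is uniform in $x$. ∎

### B.5. Proposition 5.2 (Sharpness)

We use an elementary contiguity criterion. If $d\mathbb Q/d\mathbb P$ is bounded away from zero in $\mathbb P$-probability, then $\mathbb Q(A_T)\to0$ implies $\mathbb P(A_T)\to0$.

Consider two Gaussian VARs with $\Sigma_u=I$ whose coefficients differ by $D$. Their log likelihood ratio is $\sum u_t'Dx_{t-1}-\frac12\sum\|Dx_{t-1}\|^2$. The criterion thus applies whenever $\sum_t\mathbb E_{\mathbb P}\|Dx_{t-1}\|^2=O(1)$.

**Part 1.** Take $\Sigma_u=1$, $a=\eta/(1+\eta)$ and $h=\lfloor aT\rfloor\le\eta n$. The criterion applies to $\Phi_1=1$ and $\Phi_1=1-1/T$. The ratio of the two values of $\Omega_\beta=\sum_{l<h}\Phi_1^{2l}$ tends to $(1-e^{-2a})/(2a)\ne1$. No estimator can be ratio-consistent under both models.

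**Part 2.** Take $\Sigma_u=1$ and a constant $\varsigma>0$. For $a\in\mathbb R$, let

$$\Phi(z)=1-\phi_1z-\phi_2z^2-\phi_3z^3=(1-\rho z)^2(1-aT^{-1/2}z),\qquad \rho=1-(\varsigma T)^{-1/3}.$$

For fixed $a$ and large $T$, $|\psi_l|\le C(l+1)\rho^l$. Also $\rho^h$ decays faster than any power of $T$. Hence

$$\gamma\sim\sum_l(l+1)^2\rho^{2l}\sim\varsigma T/4.$$

The coefficients are bounded, so (B.9) below gives $\tau\le C\gamma$ with an absolute constant. Thus $\tau\le\eta n$ for large $T$ if $\varsigma$ is small.

The third GIR is $\beta_{h,3}=\phi_3\psi_{h-1}=o(T^{-1/2})$. The third column of $\overline\Psi^{-1}$ is $(-\phi_2,-\phi_1,1)'$. Since $|\Phi(z)\bar\psi(z)-1|_2\to0$ and $\phi_3=\rho^2aT^{-1/2}$,

$$(\Omega_\beta)_{33}=\big|(\Phi(z)+\phi_3z^3)\bar\psi(z)\big|_2^2\to1+\varsigma a^2/4.$$

An estimator satisfying conclusion 1 would therefore have $\sqrt n\hat\beta_{h,3}\xrightarrow{d}N(0,1+\varsigma a^2/4)$ under every $a$.

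The series $(1-\rho L)^2y_t$ is a Gaussian AR(1) with coefficient $aT^{-1/2}$. Under $a=0$, the log likelihood ratio is $aZ_T-a^2/2+o_p(1)$, where $Z_T=T^{-1/2}\sum_{t=2}^Tu_tu_{t-1}$. Along a subsequence, $(\sqrt n\hat\beta_{h,3},Z_T)$ converges in law to some $(\xi,Z)$ with $Z\sim N(0,1)$.

By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law under $a$ is this law reweighted by $e^{aZ-a^2/2}$. Thus

$$\mathbb E\,e^{\mathrm it\xi+aZ-a^2/2}=e^{-t^2(1+\varsigma a^2/4)/2}\qquad\text{for all real }a,t.$$

Both sides are entire functions of $a$. Setting $a=\mathrm it$ gives $\mathbb E\,e^{\mathrm it(\xi+Z)}=e^{-t^2+\varsigma t^4/8}$. This exceeds one for large $t$, a contradiction.

**Part 3.** Let $\mathbb P_1$ have $\Phi_1=\mathrm{diag}(2,\,2+2^{2-n})$ and let $\mathbb P_0$ have $\Phi_1=2I$, both with $\Sigma_u=I$. For large $n$, $\mathbb P_1$ satisfies (2.1) with $\theta=1$. The criterion applies with $(\mathbb P,\mathbb Q)=(\mathbb P_1,\mathbb P_0)$.

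Let $O_\omega$ be the rotation by the angle $\omega$, and let $\mathbb Q_\omega$ have

$$\Phi_1=O_\omega\,\mathrm{diag}(2,\tfrac12)\,O_\omega',\qquad \Sigma_u=O_\omega\,\mathrm{diag}(1,\tfrac14)\,O_\omega'.$$

This model has one explosive root, so it satisfies (2.1). Let $q_t$ be the second coordinate of $O_\omega'y_t$. Since

$$(2q_t-q_{t-1})^2-(q_t-2q_{t-1})^2=3(q_t^2-q_{t-1}^2),$$

the likelihood ratio telescopes to $d\mathbb Q_\omega/d\mathbb P_0=2^Te^{-3q_T^2/2}$.

Let $\mathbb Q$ be the mixture over uniform $\omega$. Then $d\mathbb Q/d\mathbb P_0\ge c2^T/(1+\|y_T\|)$. This is bounded away from zero in $\mathbb P_0$-probability, because $\|y_T\|=O_p(2^T)$. Hence $\mathbb Q(A_T)\to0$ implies $\mathbb P_1(A_T)\to0$.

The first entry of $\beta_1$ equals $2$ under $\mathbb P_1$ and $2-\frac32\sin^2\omega$ under $\mathbb Q_\omega$. A uniformly consistent estimator is within some $\epsilon_T\to0$ of this entry, with probability tending to one uniformly. The event that it is within $\epsilon_T$ of $2$ then has $\mathbb P_1$-probability tending to one and $\mathbb Q$-probability tending to zero. This is a contradiction. ∎

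### B.6. Proposition 6.1 (Efficiency)

**Part 1.** Put $v=\Sigma_{zx}'^{-1}w$. By Lemma A.1, the tilt changes $v'S/\sqrt n$ by at most $C\kappa\sqrt\gamma\|v\|$ in $L^2$. By Lemma 4.1, the untilted variance is at least $c\lambda_{\min}(\Gamma)\|v\|^2$. Apply the triangle inequality.

**Part 2.** The eigenvalue $\lambda_{\min}(\Gamma)$ is the minimum of $|a(z)\bar\psi(z)|_2^2$ over scalar polynomials $a$ of degree less than $p$ with $|a|_2=1$.

The first entry of $\bar\psi(z)$ has constant term one. If $\Phi$ is bounded, its first $p$ coefficients are bounded too. The first $p$ coefficients of the product then determine $a$ through a triangular system with bounded inverse. Thus

$$\lambda_{\min}(\Gamma)\ge c\qquad\text{when }\Phi\text{ is bounded}. \tag{B.9}$$

For $\delta=0$ we have $\gamma\le C$. For $\delta=1$ the $\psi_l$ are bounded, so $\gamma\le Ch$. If $h\le p$, then $\gamma\le C$ in all cases. It remains to treat $\delta=2$ with $h>p$.

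Put $g(z)'=\psi(z)'B(z)$. By (2.2), entry $m$ of $g(z)$ is a bounded multiple of $[(1-\rho_{m,1}z)(1-\rho_{m,2}z)]^{-1}$. Either $|\rho_{m,1}|<1-\epsilon/2$ or $\rho_{m,2}=\pm1$. In both cases:

- $(1-z^2)g_m(z)$ has bounded coefficients;
- the coefficients of $g_m(z)$ are either bounded or nondecreasing in absolute value.

The first property implies $\|\psi_l-\psi_{l-2}\|\le C$. Put $\sigma=\|\psi_{h-1}\|+\|\psi_{h-2}\|$. The second property then gives

$$\max_{l<h}\|\psi_l\|\le C\max_{l<h}\|g_l\|\le C(1+\|g_{h-1}\|)\le C(1+\sigma).$$

Hence $\gamma\le Ch(1+\sigma)^2$.

Reversing the coefficients of $\bar\psi$ leaves $\Gamma$ unchanged. Let $\psi^R(z)=\sum_{l<h}\psi_{h-1-l}z^l$. Up to bounded errors, the coefficients of degree at most $p$ in $a(z)(1-z^2)\psi^R(z)$ are those of $a(z)(\psi_{h-1}+\psi_{h-2}z)$.

The latter polynomial has degree at most $p$. Its norm is at least $c\sigma$ by compactness, since a product of nonzero polynomials is nonzero. Therefore $2\lambda_{\min}(\Gamma)^{1/2}\ge c\sigma-C$. With (B.9), this gives $\lambda_{\min}(\Gamma)\ge c(1+\sigma)^2$, and so $\tau\le Ch$. ∎

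### B.7. Lemma A.1

Burkholder's inequality bounds the $L^8$ norm of a martingale by a constant times that of its square function (Hall and Heyde, 1980, Theorem 2.10). Minkowski's inequality then gives the first bound.

For the others, write $\sum_{s<t}u_s'B_{st}u_t=\sum_tw_t'u_t$, where $w_t=\sum_{s<t}B_{st}'u_s$. The terms are martingale differences, and $\mathbb E|w_t'u_t|^2\le C\|w_t\|_{L^4}^2\le C\sum_s\|B_{st}\|^2$. The part with $s>t$ is symmetric. For real coefficients,

$$\mathbb E(w_t'u_t)^2\ge c_0\mathbb E\|w_t\|^2\ge c_0^2\sum_{s<t}\|B_{st}\|^2.\qquad∎$$

### B.8. Lemma A.2

It suffices to treat scalar sequences. Suppose first that every root has modulus at most $1/2$ or at least $2$. We show by induction on $k$ that

$$\sum_{l\le N}|g_l|\le(3^k-1)\max_{l\le N}|g_l|.$$

For $k=0$ the sequence is zero. Otherwise, put $\tilde g_l=g_{l+1}-\lambda_kg_l$ if $|\lambda_k|\le1/2$, and $\tilde g_l=g_l-g_{l+1}/\lambda_k$ if $|\lambda_k|\ge2$. This sequence satisfies the recurrence with the remaining roots. Moreover,

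$$\max_{l<N}|\tilde g_l|\le\tfrac32\max_{l\le N}|g_l|,\qquad \sum_{l\le N}|g_l|\le2\max_{l\le N}|g_l|+2\sum_{l<N}|\tilde g_l|.$$

The induction closes because $2+3(3^{k-1}-1)=3^k-1$.

In general, let $m=\lceil1/\Delta_0\rceil$. Each subsequence $(g_{j+lm})_l$ satisfies the recurrence with roots $\lambda_i^m$, which are of the type just treated. Summing over the $m$ residues and applying Cauchy–Schwarz gives

$$\sum_{l\le N}|g_l|\le3^k\sqrt m\,\Big(\sum_{l\le N}|g_l|^2\Big)^{1/2}.\qquad∎$$

### B.9. Lemma A.3

Let $Q_l=\|\alpha_l+\xi_l\|^2$ and $V_l=\mathbb E[\|\xi_l\|^4\mid\mathcal G_{l-1}]\ge1$. Then

$$\mathbb E[Q_l\mid\mathcal G_{l-1}]\ge\|\alpha_l\|^2+1,\qquad \mathbb E[Q_l^2\mid\mathcal G_{l-1}]\le8V_l(\|\alpha_l\|^2+1)^2.$$

The Paley–Zygmund inequality gives $\pi_l:=\mathbb P(Q_l\ge1/2\mid\mathcal G_{l-1})\ge1/(32V_l)$. Hence $\sum_l\pi_l\ge k^2/(32\sum_lV_l)$. By Markov's inequality, this is at least $k^{3/4}$ except with probability at most $32C_1k^{-1/4}$.

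The martingale $\sum_l(\mathbf 1\{Q_l\ge1/2\}-\pi_l)$ has variance at most $k$. Chebyshev's inequality completes the proof. ∎

### B.10. Lemma A.4

It is enough to prove the bounds along a further subsequence of any given subsequence. We may therefore assume that $|\lambda_i|^n\to\infty$ for $i\le r$, and $|\lambda_i|^n\le C_0$ for $i>r$, with $C_0\ge1$. Constants may depend on $C_0$. We construct a well-conditioned basis of the complex column space of $X$.

**Step 1: the roots with $i>r$.** Let $d_0=d-r$, and skip this step if $d_0=0$. Let the real $d\times d_0$ matrix $N$ span the invariant subspace of $A'$ belonging to these roots. Then $\tilde x_t=N'x_t$ satisfies $\tilde x_t=\tilde A\tilde x_{t-1}+\tilde Ju_t$, where $\tilde J=N'J$ and $\tilde A$ has these roots. Define

$$V_j=\sum_{l<j}\tilde A^l\tilde J\tilde J'\tilde A'^l=N'\Big(\sum_{l<j}A^lJJ'A'^l\Big)N.$$

Since $\overline\Psi$ is nonsingular, $V_n$ is positive definite. Choose $N$ so that $V_n=I$. Lemma A.1 then gives $\|\tilde x_t\|_{L^4}\le C$ for $t\le n$. We claim that

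$$\Lambda=n^{-1}\sum_{t=1}^n\tilde x_{t-1}\tilde x_{t-1}'\quad\text{satisfies}\quad1/\lambda_{\min}(\Lambda)=O_p(1). \tag{B.10}$$

Fix an integer $k$ and put $m=\lfloor(n-1)/(2dk)\rfloor$, so that $n\le4dkm$ for large $n$. The eigenvalues of $\tilde A^m$ are bounded by $C_0$. By Cayley–Hamilton, each $\tilde A^{jm}$ with $j\le4dk$ is a linear combination of $I,\tilde A^m,\dots,\tilde A^{(d-1)m}$. The scalar coefficients are bounded in terms of $k$, $d$ and $C_0$. Cauchy–Schwarz gives

$$I=V_n\le\sum_{j\le4dk}\tilde A^{jm}V_m\tilde A'^{jm}\le C_k\sum_{j<d}\tilde A^{jm}V_m\tilde A'^{jm}=C_kV_{dm}.$$

Thus $\bar V:=\sum_{j=1}^{2dm}V_j\ge c_knI$ for some $c_k>0$.

For $0\le l\le k$, put $t_l=2dml$ and $\Lambda_l=n^{-1}\sum_{t\le t_l}\tilde x_t\tilde x_t'\le\Lambda$. Let $v_l$ be an $\mathcal F_{t_{l-1}}$-measurable unit eigenvector for the smallest eigenvalue of $\Lambda_{l-1}$.

For $t_{l-1}<t\le t_l$, split $\tilde x_t$ into an $\mathcal F_{t_{l-1}}$-measurable part and

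$$\tilde x_t^+=\sum_{j<t-t_{l-1}}\tilde A^j\tilde Ju_{t-j}.$$

The latter has conditional mean zero. With sums over the block, Assumption 4.1 and Lemma A.1 give

$$\sum_t\mathbb E[\tilde x_t^+\tilde x_t^{+\prime}\mid\mathcal F_{t_{l-1}}]\ge c_0\bar V,\qquad \Big\|\sum_t\|\bar V^{-1/2}\tilde x_t^+\|^2\Big\|_{L^2}\le C\sum_{j=1}^{2dm}\mathrm{tr}(\bar V^{-1}V_j)=Cd_0.$$

Lemma A.3 therefore applies to the vectors $(v_l'\tilde x_t)_t/(c_0v_l'\bar Vv_l)^{1/2}$, with $C_1$ independent of $k$. Take $k$ large. With probability at least $1-Ck^{-1/4}$, at least $d_0+1$ blocks satisfy

$$v_l'(\Lambda_l-\Lambda_{l-1})v_l\ge c_k':=c_0c_k/2.$$

Suppose in addition that $\lambda_{\min}(\Lambda)\le\eta\le1$. For every block,

$$\frac{\det(\Lambda_l+\eta I)}{\det(\Lambda_{l-1}+\eta I)}\ge1+\frac{v_l'(\Lambda_l-\Lambda_{l-1})v_l}{2\eta}.$$

Multiplying over the blocks gives

$$(1+\mathrm{tr}\Lambda)^{d_0}\ge\det(\Lambda+\eta I)\ge(c_k'/2)^{d_0+1}/\eta.$$

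But $\mathrm{tr}\Lambda=O_p(1)$. Letting $n\to\infty$, then $\eta\to0$, then $k\to\infty$ proves (B.10).

**Step 2: a root with $i\le r$.** By (2.1), such a root $\lambda$ is simple for large $n$. Take $\ell\ne0$ with $A'\ell=\lambda\ell$. We have $J'\ell\ne0$, since otherwise $\ell'\overline\Psi=0$. Normalize so that $\|J'\ell\|=1$, and define

$$\eta_s=\ell'Ju_s,\qquad Z=\sum_{s=1}^n\lambda^{1-s}\eta_s,\qquad f_t=\sum_{s=t}^n\lambda^{t-s}\eta_s,\qquad m_\lambda=\frac1{1-|\lambda|^{-2}}.$$

Then

$$\lambda\,\ell'x_{t-1}=\lambda^{t-1}Z-f_t,\qquad \|f_t\|_{L^4}^2\le Cm_\lambda. \tag{B.11}$$

Also $1/m_\lambda\le2\log|\lambda|$, and $m_\lambda\le1+1/(2\log|\lambda|)=o(n)$.

Put $\nu=(1-\theta)/4$. We claim that

$$\mathbb P\big(|Z|\ge\sqrt{m_\lambda}\,|\lambda|^{-\nu n}\big)\to1. \tag{B.12}$$

Fix $k$, let $n_k=\lfloor\nu n/k\rfloor$, and put $q=|\lambda|^{-n_k}\to0$. Let $Z_l$ be the partial sum of $Z$ up to date $ln_k$. For large $n$, the increment $Z_l-Z_{l-1}$ has conditional variance at least $c_0m_\lambda q^{2(l-1)}/2$. Its fourth moment is at most $Cm_\lambda^2q^{4(l-1)}$.

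By Lemma A.3, with probability at least $1-Ck^{-1/4}$, some $l\le k$ has $|Z_l|\ge\frac12\sqrt{c_0m_\lambda}\,q^{l-1}$. For each $l\le k$, the remainder $Z-Z_l$ is $O_p(\sqrt{m_\lambda}\,q^l)$. Since $q\to0$, it follows that

$$|Z|\ge\sqrt{m_\lambda}\,q^k\ge\sqrt{m_\lambda}\,|\lambda|^{-\nu n}$$

with probability at least $1-Ck^{-1/4}-o(1)$. This proves (B.12).

Now restore the index $i$, and define $k_{i,t}=\lambda_i^{t-n}/\sqrt{m_{\lambda_i}}$. By (B.11) and (B.12), with probability tending to one, $X\ell_i$ is a nonzero multiple of

$$k_i-\omega_if_i,\qquad\text{where}\quad|\omega_i|\le m_{\lambda_i}^{-1}|\lambda_i|^{-(1-2\nu)n}. \tag{B.13}$$

**Step 3: combining the roots with $i\le r$.** Extend each $k_i$ to all integers $t\le n$. It then has unit norm. Let $\varrho_{ij}\le1$ denote the factors in (2.1). By Cauchy's determinant formula, the Gram determinant of any subfamily of the $k_i$ is $\prod_{i<j}\varrho_{ij}^2$, taken over that subfamily. The distance from $k_i$ to the span of the others is therefore

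$$\prod_{j\le r,\ j\ne i}\varrho_{ij}\ge|\lambda_i|^{-\theta n}.$$

So any $g=\sum_i\alpha_ik_i$ has $|\alpha_i|\le|\lambda_i|^{\theta n}\|g\|$. The part of $k_i$ on $t\le0$ has norm $|\lambda_i|^{-n}$. Hence the part of $g$ on $t\le0$ has norm at most $\sum_i|\lambda_i|^{-(1-\theta)n}\|g\|=o(\|g\|)$. For large $n$, it follows that $|\alpha_i|\le2|\lambda_i|^{\theta n}$ whenever $g$ has unit norm on $1\le t\le n$.

Let the columns of the $n\times r$ matrix $G$ be a deterministic orthonormal basis for the span of the restricted $k_i$. Let $F=(f_1,\dots,f_r)$. Apply the linear combinations that define $G$ to the vectors (B.13). With probability tending to one, the $X\ell_i$ span the same space as the columns of $G+n^{-1}F\Xi$, where

$$|\Xi_{ij}|\le2n\,m_{\lambda_i}^{-1}|\lambda_i|^{-2\nu n}\le4\big(n\log|\lambda_i|\big)|\lambda_i|^{-2\nu n}\to0.$$

**Step 4: the projection bounds.** With probability tending to one, the columns of

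$$Q=[\,n^{-1/2}XN,\ G+n^{-1}F\Xi\,]$$

span the column space of $X$. By (B.11), $\|F\|=O_p(n)$.

The columns of $G$ satisfy the recurrence with roots $\lambda_1,\dots,\lambda_r$, and $n(|\lambda_i|-1)\to\infty$ for these roots. By Lemma A.2, each column has $\ell^1$ norm $o(\sqrt n)$. Since $\mathbb E\|\tilde x_t\|\le C$, we get $n^{-1/2}N'X'G=o_p(1)$.

Thus $Q^*Q=\mathrm{diag}(\Lambda,I_r)+o_p(1)$, and its inverse is $O_p(1)$ by (B.10). Let $\bar Q=[n^{-1/2}XN,\ G,\ n^{-1}F]$, with rows $\bar Q_t$. For all $\xi$ and $t$,

$$\|P\xi\|\le O_p(1)\|\bar Q^*\xi\|,\qquad P_{tt}\le O_p(1)\|\bar Q_t\|^2,$$

where the $O_p(1)$ factors depend on neither $\xi$ nor $t$. Since $\sum_t\|\bar Q_t\|_{L^4}^2\le C$, part 2 follows from Cauchy–Schwarz.

For part 1, it suffices by the triangle inequality to show that $\mathbb E\|\bar Q^*\xi\|\le C$ when $\xi$ has rows $c_tu_{t+j}'$, uniformly in $j\ge0$. The first two blocks of $\bar Q^*\xi$ are sums of martingale differences with bounded total variance. A row of the third block is

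$$n^{-1}\sum_t\sum_{s=t}^nc_t\bar\lambda^{t-s}\bar\eta_su_{t+j}'.$$

The terms with $s=t+j$ contribute $O(1)$ in $L^1$. By Lemma A.1, the remaining terms have $L^2$ norm at most $Cn^{-1}\sqrt{nm_\lambda}\le C$. ∎

### B.11. Lemma A.5

By the product theorem for cumulants (Brillinger, 1981, Theorem 2.3.2), the covariance is a sum of products of cumulants. The sum runs over the partitions of the eight linear forms in which some block contains forms of both $\xi_t$ and $\xi_{t'}$. Blocks of size one contribute zero.

Consider a block of forms with coefficient sequences $f_1,\dots,f_k$, where $k\ge2$. Its cumulant is bounded by

$$C\sum_{j_2,\dots,j_k}\mathfrak c(j_2,\dots,j_k)\sum_s\|f_{1,s}\|\prod_{a=2}^k\|f_{a,s+j_a}\|,$$

where $\mathfrak c$ is the summable bound of Assumption 4.2. By Cauchy–Schwarz, this is at most $C\prod_a|f_a|_2$. Use this bound for every block except one mixed block.

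In that block, select one form $f_t^{(l)}$ of $\xi_t$ and one form of $\xi_{t'}$. Bound the coefficients of the remaining forms by their $\ell^2$ norms, and those of the selected form of $\xi_{t'}$ by its dominating sequence. Summing over $t'$ and then over $s$ produces the factor $C\sqrt H|f_t^{(l)}|_1$. All $\ell^2$ norms belonging to $\xi_{t'}$ are bounded by $C$, and the lemma follows. ∎
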